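# mS2GD: A Short Proof of Linear Convergence in the Proximal Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the linear convergence theorem of Konečný, Liu, Richtárik and Takáč for mini-batch semi-stochastic gradient descent (mS2GD). Earlier proofs derive an inequality for an inexact proximal gradient step and then bound the correlation between the gradient error and the new iterate. Ours needs neither stage. After centering the problem at its solution, we track the potential $\frac1{2h}\|y\|^2-f(y)$, where $h$ is the stepsize and $f$ is the smooth term. The one-line gradient bound that controls the variance then also gives the contraction. The proof covers every mini-batch size, stepsize and strong convexity parameter allowed by the theorem, and replaces its constant $4$ by $2$.

## 1 Introduction

Consider the composite problem

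$$
\min_{x\in\mathbb R^d}\{P(x):=f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

with $n\ge2$. Norms are Euclidean. A convex function $\phi$ is *$\sigma$-strongly convex* if

$$
\phi(u)\ge\phi(y)+\xi^T(u-y)+\frac\sigma2\|u-y\|^2\qquad\text{for all }u,y\in\operatorname{dom}\phi,\ \ \xi\in\partial\phi(y). \tag{2}
$$

The hypotheses are those of [1].

**Assumption 1.** The function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, where $L>0$.

**Assumption 2.** The objective $P$ is $\mu$-strongly convex for some $\mu>0$.

We write $x_*$ for the minimizer of $P$. We denote the strong convexity parameters of $f$ and $R$ by $\mu_f,\mu_R\ge0$, and fix any $\nu_f\in[0,\mu_f]$ and $\nu_R\in[0,\mu_R]$.

**Related work.** Konečný, Liu, Richtárik and Takáč [1] introduced mS2GD as a mini-batch proximal relative of SVRG [3] and S2GD [4], and stated its rate without proof. The analysis in their longer paper [2] follows that of Xiao and Zhang [5]. A variant of that analysis uses Young's inequality [6], and Fareed and Lodhi [7] give a recent concise account of it. Section 2 recalls both arguments. For proximal SGD with bounded variance, Condat and Richtárik [8] obtain exact last-iterate bounds from a different potential, the Moreau envelope.

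Several ingredients of our proof come from earlier work.

- Subtracting from each $f_i$ its tangent at $x_*$, the variance bound (Lemma 2) and the summation over an epoch are from [2–5].
- Analyses in terms of distance to the solution [9, 10] remove the proximal operator before taking expectations, as we do. They use nonexpansiveness for this, which loses the value of $R$.
- Evaluating $f$ at the old iterate and $R$ at the new one is familiar from composite mirror descent [11].
- Byrne [12] and Zhou, Liang and Shen [13] study the deterministic method through the Bregman distance $D$ generated by $\frac1{2h}\|\cdot\|^2-f$. They track $D(x_*,y)$. Our potential is $D(y,x_*)$, with the arguments reversed.

**Our Contributions.** We observe that the gradient of this reversed potential is, up to the factor $h$, the mean input of the proximal operator in the centered problem. The potential therefore contracts by the elementary bound $\|\nabla\phi\|^2\le2K\phi$, which the earlier proofs already need for the variance. An inner iteration is then analyzed in two displayed lines (Lemma 3). There is no inexact three-point inequality, no auxiliary iterate, no use of nonexpansiveness and no correlated error term. The result, Theorem 1, contains [1, Theorem 1] and has a better constant.

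## 2 Proximal Algorithms

Given a point $y$, a stepsize $h>0$ and an unbiased estimate $v=\nabla f(y)+e$ of the gradient, a stochastic proximal gradient step moves to

$$
y^+=\operatorname{prox}_{hR}(y-hv),\qquad \operatorname{prox}_{hR}(z):=\arg\min_u\Big\{R(u)+\frac1{2h}\|u-z\|^2\Big\}. \tag{3}
$$

Equivalently, $y^+$ minimizes $v^Tu+R(u)+\frac1{2h}\|u-y\|^2$ over $u$.

The rest of this section serves only for comparison. The earlier proofs first establish a form of the three-point inequality

$$
\begin{aligned}
P(y^+)-P(x_*)\le{}&\frac{1-h\nu_f}{2h}\|y-x_*\|^2-\frac{1+h\nu_R}{2h}\|y^+-x_*\|^2\\
&-\frac{1-hL}{2h}\|y^+-y\|^2-e^T(y^+-x_*).
\end{aligned}
$$

Since $y^+$ depends on $e$, the last term need not have mean zero, and a second argument is required.

In [2, 5], one introduces the exact step $\operatorname{prox}_{hR}(y-h\nabla f(y))$ and applies Cauchy–Schwarz and nonexpansiveness. This costs $h\,\mathbf E\|e\|^2$. In [6, 7], one applies Young's inequality, which costs $\frac{h}{2(1-hL)}\mathbf E\|e\|^2$. The second bound is as good as the first only for $h\le\frac1{2L}$, whereas the theorem of [1] allows stepsizes arbitrarily close to $\frac1L$ for large mini-batches.

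In our proof the correlated term never arises, and the noise costs $\frac h2\mathbf E\|e\|^2$ for every $h\le\frac1L$.

## 3 Mini-batch S2GD

The method takes a stepsize $h$, a maximal epoch length $m\ge1$ and a mini-batch size $b\in\{1,\dots,n\}$. Put

$$
\beta:=\frac{1-h\nu_f}{1+h\nu_R},\qquad \gamma:=\sum_{t=1}^m\beta^{m-t},\qquad \alpha(b):=\frac{n-b}{b(n-1)}.
$$

**Algorithm 1** (mS2GD [1]). Start from $x_0$. For $k=0,1,2,\dots$:

1. Evaluate $\nabla f(x_k)$ and put $y_{k,0}=x_k$.
2. Draw $t_k\in\{1,\dots,m\}$, with $t_k=t$ having probability $\beta^{m-t}/\gamma$.
3. For $t=0,\dots,t_k-1$, draw a uniformly random $b$-element set $A_{kt}\subseteq\{1,\dots,n\}$ and put
$$
\begin{aligned}
v_{k,t}&=\nabla f(x_k)+\frac1b\sum_{i\in A_{kt}}\big(\nabla f_i(y_{k,t})-\nabla f_i(x_k)\big),\\
y_{k,t+1}&=\operatorname{prox}_{hR}(y_{k,t}-hv_{k,t}).
\end{aligned}
$$
4. Put $x_{k+1}=y_{k,t_k}$.

All random draws are independent.

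## 4 Complexity Result

For $0\le c<\beta$, define

$$
\rho(c):=\frac{\dfrac{(1+h\nu_R)\beta^m}{h\mu}+c\,(\gamma+\beta^{m-1})}{\gamma\,(1-c/\beta)}. \tag{4}
$$

This function is positive and increasing in $c$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $0<h\le1/L$, and that $c:=2hL\alpha(b)<\beta$. Then the iterates of Algorithm 1 satisfy*

$$
\mathbf E\,[P(x_k)-P(x_*)]\le\rho(c)^k\,[P(x_0)-P(x_*)]\qquad\text{for all }k\ge0.
$$

**Remark 1.** To recover [1, Theorem 1] as printed, take $\nu_f=\mu_f$. We read the symbol $L_{max}$ there as the common Lipschitz constant $L$. The stepsize condition of [1] says that $h<1/L$ and $4hL\alpha(b)<\beta$, so our hypotheses hold. The rate of [1] is

$$
\frac{\dfrac{\beta^m}{\mu}+\dfrac{4h^2L\alpha(b)}{1+h\nu_R}(\gamma+\beta^{m-1})}{\gamma h\left\{\dfrac1{1+h\nu_R}-\dfrac{4hL\alpha(b)}{1-h\mu_f}\right\}}.
$$

Multiplying numerator and denominator by $(1+h\nu_R)/h$ shows that this equals $\rho(2c)$, which is at least $\rho(c)$.

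**Remark 2.** For $\nu_f=\nu_R=0$ we have $\beta=1$ and $\gamma=m$, so

$$
\rho(c)=\frac1{mh\mu\,(1-2hL\alpha(b))}+\frac{2hL\alpha(b)\,(m+1)}{m\,(1-2hL\alpha(b))}. \tag{5}
$$

This is the rate of [2, Theorem 1] with $2$ in place of $4$. For $b=1$ it agrees, apart from the factor $(m+1)/m$, with the rate that Johnson and Zhang [3] obtained for $R=0$.

### 4.1 Mini-batch speedup

Let $\nu_f=\nu_R=0$ and $b<n$, and fix a target $\rho_*\in(0,1)$. By (5), we have $\rho(c)\le\rho_*$ exactly when $m\,(\rho_*-c(1+\rho_*))\ge\frac1{h\mu}+c$. Choosing $c=\frac{\rho_*}{2(1+\rho_*)}$ shows that the target is met by

$$
h=\frac{\rho_*}{4(1+\rho_*)L\alpha(b)},\qquad m\ge\frac{8(1+\rho_*)L\alpha(b)}{\mu\rho_*^2}+\frac1{1+\rho_*},
$$

provided that this $h$ is at most $1/L$. The leading term of $m$ is proportional to $\alpha(b)$, which decreases faster than $1/b$. This is the speedup identified in [1]. The corresponding formula in [1, Theorem 2] is more than twice our leading term.

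## 5 Proof of Theorem 1

We use two textbook facts. The first is the optimality condition $0\in\partial P(x_*)=\nabla f(x_*)+\partial R(x_*)$. The second is that a function $\phi$ with a $K$-Lipschitz gradient satisfies

$$
\phi(u)\le\phi(y)+\nabla\phi(y)^T(u-y)+\frac K2\|u-y\|^2\qquad\text{for all }u,y\in\mathbb R^d. \tag{6}
$$

If $P(x_0)=+\infty$, there is nothing to prove. Otherwise every iterate lies in $\operatorname{dom}R$ and takes finitely many values, so all expectations below are finite.

### 5.1 Centering

Translate the variable so that $x_*=0$, and replace $f_i(u)$ and $R(u)$ by

$$
f_i(u)-f_i(0)-\nabla f_i(0)^Tu\qquad\text{and}\qquad R(u)-R(0)+\nabla f(0)^Tu.
$$

These functions are nonnegative, the first by convexity and the second by the optimality condition. The replacement turns $P$ into $P-P(x_*)$ and preserves $L,\mu,\mu_f,\mu_R$. It subtracts $\nabla f(0)$ from each estimate $v$, so $v^Tu+R(u)$ changes only by a constant and the iterates are unaffected. We may therefore assume that

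$$
x_*=0,\qquad f_i(0)=R(0)=0,\qquad \nabla f_i(0)=0,\qquad f_i\ge0,\qquad 0\le f\le P.
$$

Our potential is

$$
W(y):=\frac1{2h}\|y\|^2-f(y).
$$

It is nonnegative, because $f(y)\le\frac L2\|y\|^2$ by (6) and $h\le1/L$. Its gradient satisfies $h\nabla W(y)=y-h\nabla f(y)$.

### 5.2 A gradient bound

**Lemma 1.** *If a differentiable function $\phi\ge0$ satisfies (6) with $K>0$, then $\|\nabla\phi(y)\|^2\le2K\phi(y)$ for all $y$.*

*Proof.* Taking $u=y-\nabla\phi(y)/K$ gives $0\le\phi(u)\le\phi(y)-\frac1{2K}\|\nabla\phi(y)\|^2$. ∎

Each $f_i$ satisfies (6) with $K=L$. Since $f$ is $\nu_f$-strongly convex, $W$ satisfies (6) with $K=\frac1h-\nu_f$, which is positive because $\beta>0$. Hence

$$
\|\nabla f_i(y)\|^2\le2Lf_i(y)\qquad\text{and}\qquad\frac h2\|\nabla W(y)\|^2\le(1-h\nu_f)W(y). \tag{7}
$$

### 5.3 The inner iteration

Fix a reference point $x$ and a current point $y$ in $\operatorname{dom}R$. Let $A$ be the random mini-batch, $v=\nabla f(y)+e$ the resulting estimate, and $y^+=\operatorname{prox}_{hR}(y-hv)$. In this subsection, expectations are over $A$.

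**Lemma 2.** *We have $\mathbf E\,e=0$ and $\mathbf E\|e\|^2\le4L\alpha(b)\,(P(y)+P(x))$.*

*Proof.* Let $\delta_i=\nabla f_i(y)-\nabla f_i(x)$ and $\zeta_i=\delta_i-\frac1n\sum_j\delta_j$. Then $e=\frac1b\sum_{i\in A}\zeta_i$. Since $\sum_i\zeta_i=0$, we have $\mathbf E\,e=0$ and $\sum_{i\ne j}\zeta_i^T\zeta_j=-\sum_i\|\zeta_i\|^2$. Therefore

$$
\mathbf E\|e\|^2=\frac1{b^2}\bigg[\frac bn\sum_i\|\zeta_i\|^2+\frac{b(b-1)}{n(n-1)}\sum_{i\ne j}\zeta_i^T\zeta_j\bigg]=\frac{\alpha(b)}n\sum_i\|\zeta_i\|^2\le\frac{\alpha(b)}n\sum_i\|\delta_i\|^2 .
$$

By (7), $\|\delta_i\|^2\le2\|\nabla f_i(y)\|^2+2\|\nabla f_i(x)\|^2\le4L(f_i(y)+f_i(x))$. Average over $i$ and use $f\le P$. ∎

**Lemma 3.** *With $c=2hL\alpha(b)$,*

$$
\mathbf E\big[(1+h\nu_R)W(y^+)+P(y^+)\big]\le(1-h\nu_f)W(y)+c\,(P(y)+P(x)).
$$

*Proof.* Let $z=y-hv$. The point $y^+$ minimizes $\Phi(u)=R(u)+\frac1{2h}\|u-z\|^2$, which is $(\frac1h+\nu_R)$-strongly convex. Using (2), and then $\Phi\ge R$ and $f\ge0$, we get

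$$
\frac{\|z\|^2}{2h}=\Phi(0)\ge\Phi(y^+)+(1+h\nu_R)\underbrace{\frac{\|y^+\|^2}{2h}}_{W(y^+)+f(y^+)}\ge(1+h\nu_R)W(y^+)+P(y^+).
$$

On the other hand, $z=h(\nabla W(y)-e)$, so (7) and Lemma 2 give

$$
\mathbf E\,\frac{\|z\|^2}{2h}=\frac h2\|\nabla W(y)\|^2+\frac h2\mathbf E\|e\|^2\le(1-h\nu_f)W(y)+c\,(P(y)+P(x)).\qquad∎
$$

### 5.4 The outer iteration

Condition on $x_k$, and let the inner loop run for all $m$ steps, with $t_k$ independently selecting the output. Write $W_t=\mathbf E\,W(y_{k,t})$ and $P_t=\mathbf E\,P(y_{k,t})$. Then $P_0=P(x_k)$ and

$$
S:=\sum_{t=1}^m\beta^{m-t}P_t=\gamma\,\mathbf E\,[P(x_{k+1})\mid x_k].
$$

For $t=1,\dots,m$, Lemma 3 gives

$$
P_t\le(1+h\nu_R)(\beta W_{t-1}-W_t)+cP_{t-1}+cP_0.
$$

Multiply by $\beta^{m-t}$ and sum over $t$. The terms in $W$ telescope, leaving

$$
S\le(1+h\nu_R)(\beta^mW_0-W_m)+c\Big(\beta^{m-1}P_0+\frac{S-P_m}\beta\Big)+c\gamma P_0 .
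$$

Here $W_m,P_m\ge0$, and Assumption 2 gives $W_0\le\frac1{2h}\|x_k\|^2\le\frac{P_0}{h\mu}$. Hence

$$
\Big(1-\frac c\beta\Big)S\le\bigg[\frac{(1+h\nu_R)\beta^m}{h\mu}+c\,(\gamma+\beta^{m-1})\bigg]P_0 .
$$

By (4), this says that $\mathbf E\,[P(x_{k+1})\mid x_k]\le\rho(c)P(x_k)$. Taking expectations and iterating over $k$ proves Theorem 1. ∎
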